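\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{A One-Pass Sketch for All Singular Values\\ of a Nonnegative Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Standard sketches locate the singular values of a matrix up to a fraction of its Frobenius norm, which says little about a large sparse network. We prove that $\tilde O(\sqrt{nd}/\varepsilon^2)$ randomly drawn entries of any nonnegative $n\times d$ matrix determine all its singular values to within $\varepsilon$ times its spectral norm. This number of draws is optimal up to logarithmic factors. The same amount of memory suffices for one pass over a stream of insertions and deletions, whereas approximating the matrix itself takes $\Omega(n^{3/2})$ bits when $d=n$. The proof rests on a Weyl-type inequality for asymmetric noise, in which the norm of the noise is replaced by the square root of the norm of its variance profile. The inequality makes no assumption on rank, incoherence or spectral gaps. We also estimate the hub and authority scores of a network in one pass.
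\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{L}{et} $A\in\RR^{n\times d}$ ($n\ge d$) have singular values $\sigma_1\ge\dots\ge\sigma_d$. The least spectral norm error of a rank-$k$ approximation of $A$ is $\sigma_{k+1}$. The list of singular values therefore tells us, for every $k$ at once, how well $A$ can be compressed. We consider the problem of estimating this list from a small sketch.

Two standard sketches are frequent directions (FD) \cite{Liberty,GLPW} and the sparse subspace embedding \cite{CW}. Teng and Chu \cite{TengChu} combined them, applied the combination to sparse data and to the hubs and authorities of networks, and asked in conclusion for error bounds in the spectral norm. Their own bound scales with $\norm{A}_F$. For networks the difference is large: a $D$-regular graph on $n$ nodes has $\norm{A}_F/\sigma_1=\sqrt{n/D}$.

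For general matrices a strong obstruction is known. A linear sketch needs $\Omega(n^2)$ dimensions to estimate the spectral norm of an $n\times n$ matrix within a constant factor \cite{LW}. The hard matrices, however, have entries of both signs, while adjacency matrices and tables of counts are nonnegative.

\emph{Can a sketch of nearly linear size, built without prior knowledge of a nonnegative matrix, determine its whole spectrum at the scale of the spectral norm?} We show that it can. Our results are as follows.
\begin{itemize}
\item Let a symmetric matrix be perturbed by noise whose entries are independent, centered and bounded by $b$, and let $S$ be the matrix of their variances. Then every eigenvalue moves by $\tilde O(\norm{S}_2^{1/2}+b)$ (Theorem~\ref{thm:weyl}). This can be polynomially smaller than the norm of the noise.
\item All singular values of a nonnegative matrix can be estimated to within $\varepsilon\sigma_1$ from $\tilde O(\sqrt{nd}/\varepsilon^2)$ draws of entries (Theorem~\ref{thm:sample}), and $\Omega(\sqrt{nd}/\varepsilon^2)$ draws are necessary (Theorem~\ref{thm:lbsample}). For a graph, the draws are uniformly random edges.
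\item The same estimates can be obtained in one pass over insertions and deletions with $\tilde O(\sqrt{nd}/\varepsilon^2)$ bits (Theorem~\ref{thm:stream}). For graphs and fixed $\varepsilon$ this is $\tilde O(n)$, and the best bound that we can derive from earlier work is $\tilde O(n^{4/3})$.
\item No method that first approximates the matrix can do as well, because that task needs $\Omega(n^{3/2})$ bits (Theorem~\ref{thm:lbmatrix}).
\end{itemize}

Section~\ref{sec:related} recalls earlier work on sketching, sampling and asymmetric noise. Section~\ref{sec:main} gives the algorithm and its analysis, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:network} treats hubs and authorities. Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

We write $\norm{\cdot}_2$ for the spectral norm, $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. From now on the input $A$ is nonnegative and nonzero, $N=n+d$, and $\tilde O$ hides powers of $\log N$. The total weight of $A$, which is the number of edges when $A$ represents a directed graph, satisfies
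\begin{equation}
\label{eq:mass}
m:=\mathbf 1^TA\mathbf 1\le\sigma_1\sqrt{nd}.
\end{equation}
The \emph{dilation} of $A$ is the symmetric matrix
\begin{equation}
\label{eq:dilation}
H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}\in\RR^{N\times N}.
\end{equation}
Its eigenvalues are $\pm\sigma_1,\dots,\pm\sigma_d$ and $n-d$ zeros.

In a \emph{dynamic stream}, the matrix starts at zero and each update adds an integer of either sign to one entry. The number and the size of the updates are polynomial in $N$, their order is arbitrary, and $A$ is the final matrix. Memory bounds refer to the state kept during the pass. Decoding that state may use additional polynomial workspace.

\subsection{Frequent Directions and Linear Sketches}

When $A$ arrives row by row, FD with $\ell$ stored rows gives each singular value to within $\norm{A}_F/\sqrt\ell$ \cite{Liberty,GLPW}. In the same model, Price and Xun \cite{PX} approximate the top singular vector in nearly linear space if $\sigma_1/\sigma_2$ is at least polylogarithmic.

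Linear sketches also handle updates to single entries. Swartworth and Woodruff \cite{SW} estimate all eigenvalues of a symmetric matrix to within $\varepsilon$ times its Frobenius norm from a sketch of size $O(\varepsilon^{-4})$, which is optimal. Methods that sample a principal submatrix \cite{BDDMR,MWW} also have errors on the Frobenius scale or above it. Laplacian sparsifiers can be computed in dynamic streams \cite{KLMMS}, but the error they imply for the adjacency matrix is proportional to the maximum degree, which can be as large as $\sigma_1^2$.

\subsection{Entrywise Sampling and Asymmetric Noise}
\label{sec:sampling}

By a \emph{sample of $A$ at rate $c$} we mean a random matrix $\tilde A$ of one of two kinds.
\begin{itemize}
\item A \emph{Poisson sample} has independent entries, and $c\tilde A_{ij}$ is Poisson with mean $cA_{ij}$. To form it, make a $\mathrm{Poisson}(cm)$ number of independent \emph{draws}. Each draw picks position $(i,j)$ with probability $A_{ij}/m$ and adds $1/c$ there.
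\item A \emph{Bernoulli sample} is defined when $A$ is a $0/1$ matrix and $c\le1$. Each entry is kept independently with probability $c$ and divided by $c$.
\end{itemize}
In both cases $\EE\tilde A=A$ and $\operatorname{Var}\tilde A_{ij}\le A_{ij}/c$.

The usual analysis bounds $\norm{\tilde A-A}_2$ and applies Weyl's inequality \cite{AM}. It fails in the presence of heavy rows or columns. If $A$ is one column of $\Delta$ ones, then $\sigma_1=\sqrt\Delta$, while a Bernoulli sample with $c\Delta\gg1$ has norm about $\sqrt{\Delta/c}$. The distributions in \cite{AKL,BKKS} repair this by using row or column sums, which in a dynamic stream are known only at the end.

Chen, Cheng and Fan \cite{CCF} observed that asymmetric noise can disturb eigenvalues much less than singular values, and proved this for incoherent matrices of low rank. The work closest to ours is that of Bordenave, Coste and Nadakuditi \cite{BCN} on matrix completion. They split the observed entries into two matrices, take the eigenvalues of their product, and identify the square root of the norm of the variance profile as the detection threshold. Our estimator is essentially theirs, and so is this scale. Their bounds are sharper than ours where they apply. They depend polynomially on the stable rank, the incoherence and the number of eigenvalues sought, each of which can be a power of $n$ for a network. What is new here is a guarantee for every matrix and every eigenvalue.

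For deterministic perturbations, Kahan \cite{Kahan} showed that adding an arbitrary matrix $E$ to a Hermitian matrix of order $N$ moves the eigenvalues by $O(\norm{E}_2\log N)$. Lemma~\ref{lem:real} below reaches a conclusion of this kind without any bound on $\norm{E}_2$.

\section{All Singular Values via Asymmetric Sampling (AsymSamp)}
\label{sec:main}

Consider again a single column of ones. The norm of $\tilde A$ is too large because each sampling error is multiplied by itself in $\tilde A^T\tilde A$. With two independent samples this does not happen, and $\EE\tilde A_2^T\tilde A_1=A^TA$. This leads to Algorithm~\ref{alg:asym}.

\begin{algorithm}[h]
\caption{AsymSamp}
\label{alg:asym}
\begin{algorithmic}[1]
\REQUIRE Nonnegative $A\in\RR^{n\times d}$, rate $c$.
\ENSURE $\hat\sigma_1\ge\dots\ge\hat\sigma_d$.
\STATE Form independent samples $\tilde A_1,\tilde A_2$ of $A$ at rate $c$;
\STATE Compute the complex eigenvalues $\mu_1,\dots,\mu_d$ of $\tilde A_2^T\tilde A_1$;
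\STATE Return the numbers $|\re\sqrt{\mu_j}\,|$ in non-increasing order.
\end{algorithmic}
\end{algorithm}

The product $\tilde A_2^T\tilde A_1$ need not be normal, and it can be far from $A^TA$ in norm. Our analysis has three steps. We first show that high powers of the noise are small, even when a fixed matrix is inserted between the factors. We deduce that the perturbed eigenvalues stay near the real axis when the noise is multiplied by any complex number of modulus at most $2$. Finally, we use the Schwarz lemma to show that they cannot then travel far along the axis.

\subsection{Main Theorem}

Up to and including Theorem~\ref{thm:weyl}, $H$ is an arbitrary real symmetric matrix of order $N\ge2$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Let $S$ be a nonnegative matrix and let $b\ge0$. We call a random matrix $E$ an \emph{$(S,b)$-noise} if its entries are real, independent and centered, and their cumulants satisfy
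\begin{equation}
\label{eq:cumulant}
|\kappa_q(E_{ij})|\le 2\,q!\,S_{ij}\,b^{q-2}\qquad(q\ge2).
\end{equation}
Gaussian entries with variances $S_{ij}$ satisfy this with $b=0$, where $0^0=1$.

Entries with $|E_{ij}|\le b$ and variance $v\le S_{ij}$ also satisfy it. For complex $|t|\le1/b$, the exponential series gives $|\EE e^{tE_{ij}}-1|\le(e-2)v/b^2$, and $v\le b^2$. Hence $|\log\EE e^{tE_{ij}}|\le-\ln(3-e)\,v/b^2\le2v/b^2$, and (\ref{eq:cumulant}) follows from Cauchy's estimate.

An entry of a Poisson sample has $q$th cumulant $A_{ij}c^{1-q}$. So for either kind of sample,
\begin{equation}
\label{eq:samplenoise}
\tilde A-A\ \text{ is an $(A/c,\,1/c)$-noise.}
\end{equation}

We use the following case of a theorem of Mingo and Speicher \cite[Theorem~6]{MS}. Let $\Gamma$ be a connected graph with vertex set $V$, in which loops and multiple edges are allowed. Suppose that each edge $f=(x,y)$ carries a complex $N\times N$ matrix $T_f$. Contracting the two-edge-connected components of $\Gamma$ gives a tree whose edges are the bridges of $\Gamma$. If this tree is a path or a single vertex, then
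\begin{equation}
\label{eq:MS}
\Bigl|\sum_{i:V\to\{1,\dots,N\}}\ \prod_{f=(x,y)}(T_f)_{i(x),i(y)}\Bigr|\le N\prod_f\norm{T_f}_2 .
\end{equation}

For an integer $r\ge2$, put
\begin{equation}
\label{eq:omega}
\omega=\max\bigl\{\sqrt{r\norm{S}_2},\ rb\bigr\}.
\end{equation}
We assume $\omega>0$, since otherwise $E=0$.

\begin{lemma}
\label{lem:moment}
Let $E\in\RR^{N\times N}$ be an $(S,b)$-noise. For every fixed $G\in\mathbb C^{N\times N}$,
\[
\EE\norm{(GE)^r}_F^2\le N\,(4\omega\norm{G}_2)^{2r}.
\]
\end{lemma}

\begin{proof}
Expanding the trace of $(GE)^r(E^TG^*)^r$ gives
\[
\norm{(GE)^r}_F^2=\sum_{u_1,v_1,\dots,u_{2r},v_{2r}}\ \prod_{t=1}^{2r}E_{u_tv_t}\cdot
\prod_{t=1}^{r-1}G_{v_tu_{t+1}}\cdot I_{v_rv_{r+1}}\cdot
\prod_{t=r+1}^{2r-1}(G^*)_{u_tv_{t+1}}\cdot(G^*G)_{u_{2r}u_1}.
\]
By the moment--cumulant formula, $\EE\prod_tE_{u_tv_t}$ is a sum over the partitions $\mathcal P$ of $\{1,\dots,2r\}$. The term of $\mathcal P$ is the product of the joint cumulants of its blocks. A block of size one has cumulant zero. By independence, so does a block $B$ on which the pairs $(u_t,v_t)$ are not all equal. If they all equal $(u_B,v_B)$, the cumulant is the $(u_B,v_B)$ entry of $K_{|B|}$, where $K_q=(\kappa_q(E_{ij}))_{ij}$. Since $S$ is nonnegative, (\ref{eq:cumulant}) gives
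\[
\norm{K_q}_2\le2\,q!\,b^{q-2}\norm{S}_2 .
\]

Fix a partition $\mathcal P$ without blocks of size one. Its contribution is an unrestricted sum over the indices $u_B,v_B$ $(B\in\mathcal P)$, and so has the form in (\ref{eq:MS}). The graph $\Gamma$ has two vertices $u_B,v_B$ for each block, joined by a \emph{noise edge} that carries $K_{|B|}$. It also has $2r$ \emph{link edges}, one for each deterministic factor in the expansion. The product of the norms on the link edges is $\norm{G}_2^{2r}$.

Reading the trace in order gives a closed walk through all edges of $\Gamma$, so $\Gamma$ is connected. The walk uses each link edge exactly once. Its first part runs from the vertex $x$ that represents $u_1$ to the vertex $y$ that represents $v_r$, and crosses noise edges only from $u_B$ to $v_B$. Its second part returns to $x$, and crosses noise edges only from $v_B$ to $u_B$.

The crossings of a bridge by a closed walk alternate in direction, and there are equally many in each direction. Hence no link edge is a bridge. If a noise edge is a bridge, the first part of the walk must cross it. It cannot do so twice, because both crossings would have the same direction. Thus every bridge separates $x$ from $y$. The tree of bridges is therefore a path or a single vertex, and (\ref{eq:MS}) applies. If $\mathcal P$ has $j$ blocks, its contribution has absolute value at most
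\[
N\norm{G}_2^{2r}\,(2\norm{S}_2)^j\,b^{2r-2j}\prod_{B\in\mathcal P}|B|!\,.
\]
Here $j\le r$. The sum of $\prod_B|B|!$ over all partitions with $j$ blocks counts the ways to arrange $2r$ objects in an unordered family of $j$ nonempty lists. It equals
\[
\binom{2r-1}{j-1}\frac{(2r)!}{j!}\le\binom{2r-1}{j-1}(2r)^{2r-j}.
\]
Consequently
\[
\EE\norm{(GE)^r}_F^2\le N\norm{G}_2^{2r}\sum_{j=1}^r\binom{2r-1}{j-1}(4r\norm{S}_2)^j(2rb)^{2r-2j}
\le N\norm{G}_2^{2r}\,2^{2r}(2\omega)^{2r}. \qedhere
\]
\end{proof}

\begin{remark}
\label{rem:limited}
Asymmetry is used in the claim about bridges. If $E$ were symmetric, the first part of the walk could cross a noise edge and come back, and the tree could have many leaves. Also, only products of $2r$ entries occur. Lemma~\ref{lem:moment} and all its consequences therefore hold when the entries of $E$ are merely $2r$-wise independent.
\end{remark}

Next we apply Lemma~\ref{lem:moment} to the resolvents of $H$.

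\begin{lemma}
\label{lem:strip}
Let $E$ be an $(S,b)$-noise and let $\eta=32\omega$. With probability at least $1-N^24^{-r}$, for all complex $z$ with $|z|\le2$, every eigenvalue $\lambda$ of $H+zE$ satisfies $|\im\lambda|<\eta$.
\end{lemma}

\begin{proof}
For $\zeta\notin\RR$, let $G(\zeta)=(\zeta I-H)^{-1}$ and $F(\zeta)=\norm{(G(\zeta)E)^r}_F^2$. Define
\[
Z=\frac{4}{\pi\eta^2}\int_{|\im\zeta|\ge\eta/2}F(\zeta)\,d^2\zeta,
\]
where $d^2\zeta$ is area measure. The function $F$ is a sum of squared moduli of holomorphic functions. Its value at the center of a disc that avoids $\RR$ is therefore at most its average over the disc. Using discs of radius $\eta/2$, we get $F(\lambda)\le Z$ whenever $|\im\lambda|\ge\eta$.

Since $H$ is symmetric, $\norm{G(\zeta)}_2^{2r}\le\sum_k|\zeta-\lambda_k|^{-2r}$. Moreover,
\[
\int_{|\zeta|\ge\eta/2}|\zeta|^{-2r}\,d^2\zeta=\frac{\pi}{r-1}\Bigl(\frac\eta2\Bigr)^{2-2r}.
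\]
Lemma~\ref{lem:moment} now gives $\EE Z\le N^2(8\omega/\eta)^{2r}=N^216^{-r}$. By Markov's inequality, $Z<4^{-r}$ with probability at least $1-N^24^{-r}$.

On this event, let $|\im\lambda|\ge\eta$ and $|z|\le2$. The spectral radius of $G(\lambda)E$ is at most $F(\lambda)^{1/(2r)}<1/2$. Hence $\lambda I-H-zE=(\lambda I-H)(I-zG(\lambda)E)$ is invertible.
\end{proof}

It remains to control the real parts. We cannot count eigenvalues inside contours, because the spectrum of $H$ may have no gap for a contour to pass through. The following deterministic lemma needs no gap.

\begin{lemma}
\label{lem:real}
Let $E\in\mathbb C^{N\times N}$. Suppose that for all complex $|z|\le2$, every eigenvalue $\lambda$ of $H+zE$ satisfies $|\im\lambda|<\eta$. Let $\alpha_1\ge\dots\ge\alpha_N$ be the real parts of the eigenvalues of $H+E$. Then
\[
|\alpha_k-\lambda_k|\le\frac{8\eta}{\pi}\ln(3N)\qquad(1\le k\le N).
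\]
\end{lemma}

\begin{proof}
Let $\mathbb C_+=\{w:\re w>0\}$. Let $\phi_k$ be the $k$th elementary symmetric polynomial in $N$ variables, with $\phi_0=1$, and put $h_k=\phi_k/\phi_{k-1}$. We use $h_k$ as a holomorphic substitute for the $k$th largest coordinate. Three facts are needed.

\textbf{1.} \emph{The function $h_k$ is holomorphic on $\mathbb C_+^N$ and takes values in $\mathbb C_+$.} For $w\in\mathbb C_+^N$, let $Q$ be the derivative of order $N-k$ of the polynomial $\prod_j(x+w_j)$. By the Gauss--Lucas theorem, the roots $\rho_1,\dots,\rho_k$ of $Q$ have negative real parts. Thus $Q(0)\ne0$ and $Q'(0)/Q(0)=\sum_j(-\rho_j)^{-1}\in\mathbb C_+$. The claim follows from $Q(0)=(N-k)!\,\phi_k(w)$ and $Q'(0)=(N-k+1)!\,\phi_{k-1}(w)$.

\textbf{2.} \emph{If $x_1\ge\dots\ge x_N>0$, then $x_k/N\le h_k(x)\le Nx_k$.} Every set of $k$ indices contains an index $j\ge k$, so $\phi_k(x)\le(x_k+\dots+x_N)\phi_{k-1}(x)$. Every set of $k-1$ indices can be enlarged by an index $j\le k$, and each set of $k$ indices arises in this way at most $k$ times. So $x_k\phi_{k-1}(x)\le k\phi_k(x)$.

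\textbf{3.} \emph{If $g$ maps the open unit disc holomorphically into $\mathbb C_+$, then $1/3\le|g(1/2)/g(0)|\le3$.} The function $(g-g(0))/(g+\overline{g(0)})$ maps the disc into itself and vanishes at $0$. The Schwarz lemma gives $|g(1/2)-g(0)|\le\frac12(|g(1/2)|+|g(0)|)$, which implies both bounds.

Now let $a=\pi/(4\eta)$, and write the eigenvalues of $H+E$ as $\alpha_j+\mathrm i\beta_j$. For $|\zeta|<1$ define
\begin{align*}
g_1(\zeta)&=h_k\bigl(\text{the eigenvalues of }e^{a(H+2\zeta E)}\bigr),\\
g_2(\zeta)&=h_k\bigl(e^{a(\alpha_1+2\mathrm i\zeta\beta_1)},\dots,e^{a(\alpha_N+2\mathrm i\zeta\beta_N)}\bigr).
\end{align*}
In both lines, each input of $h_k$ has the form $e^{a\lambda}$ with $|\im\lambda|<2\eta$, and so lies in $\mathbb C_+$. The elementary symmetric polynomials of the eigenvalues of a matrix are polynomials in its entries. By Fact~1, both $g_1$ and $g_2$ are therefore holomorphic with values in $\mathbb C_+$.

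We have $g_1(1/2)=g_2(1/2)$. By Fact~3, the positive numbers
\[
g_1(0)=h_k(e^{a\lambda_1},\dots,e^{a\lambda_N}),\qquad g_2(0)=h_k(e^{a\alpha_1},\dots,e^{a\alpha_N})
\]
are within a factor $9$ of each other. Fact~2 gives $e^{a|\alpha_k-\lambda_k|}\le9N^2$, as required.
\end{proof}

The three lemmas yield the perturbation inequality.

\begin{theorem}
\label{thm:weyl}
Let $H\in\RR^{N\times N}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, where $N\ge2$, and let $E$ be an $(S,b)$-noise. List the eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_N$ of $H+E$ by non-increasing real part. Let $\delta\in(0,1)$ and $r=\lceil\log_2(N/\delta)\rceil$. With probability at least $1-\delta$, for every $k$,
\begin{align*}
|\re\tilde\lambda_k-\lambda_k|&\le82\ln(3N)\max\bigl\{\sqrt{r\norm{S}_2},\ rb\bigr\},\\
|\im\tilde\lambda_k|&\le32\max\bigl\{\sqrt{r\norm{S}_2},\ rb\bigr\}.
\end{align*}
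\end{theorem}

\begin{proof}
We have $r\ge2$ and $N^24^{-r}\le\delta$. Apply Lemmas~\ref{lem:strip} and~\ref{lem:real} with $\eta=32\omega$, and note that $256/\pi<82$.
\end{proof}

\begin{remark}
When $S$ is the matrix of variances, $\EE\norm{E}_2^2$ is at least the largest row or column sum of $S$. That sum can exceed $\norm{S}_2$ by a factor $\sqrt N$. The order $\norm{S}_2^{1/2}$ cannot be improved in general: if $H=0$ and $E$ is standard Gaussian, then $\norm{S}_2=N$ and the eigenvalues fill a disc of radius about $\sqrt N$.

Theorem~\ref{thm:weyl} places no sign condition on $H$. Suppose that each of the $N^2$ entries of $H$ is observed independently with probability $p$ and divided by $p$. Then we may take $S_{ij}=H_{ij}^2/p$ and $b=\max|H_{ij}|/p$. Up to logarithmic factors, the detection threshold of \cite{BCN} is thus an error bound for all eigenvalues of all symmetric matrices.
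\end{remark}

For a sample of a nonnegative matrix, $S$ is a multiple of the matrix itself. This gives the guarantee for our algorithm.

\begin{theorem}
\label{thm:sample}
Let $A\in\RR^{n\times d}$ be nonnegative, let $\varepsilon,\delta\in(0,1)$, and let $r=\lceil\log_2(N/\delta)\rceil$. Suppose that
\begin{equation}
\label{eq:rate}
c\,\sigma_1\ge r\Bigl(\frac{82\ln(3N)}{\varepsilon}\Bigr)^2 .
\end{equation}
Then with probability at least $1-\delta$, the output of Algorithm~\ref{alg:asym} satisfies
\[
|\hat\sigma_k-\sigma_k|\le\varepsilon\sigma_1\qquad(1\le k\le d).
\]
Condition (\ref{eq:rate}) holds for every $A$ if $c\ge s/m$, where
\begin{equation}
\label{eq:size}
s=r\Bigl(\frac{82\ln(3N)}{\varepsilon}\Bigr)^2\sqrt{nd}.
\end{equation}
At rate $s/m$, the two samples use $2s$ draws in expectation.
\end{theorem}

\begin{proof}
Let $H$ be the dilation (\ref{eq:dilation}), and put
\begin{equation}
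\label{eq:Htilde}
\tilde H=\begin{bmatrix}0&\tilde A_1\\ \tilde A_2^T&0\end{bmatrix}.
\end{equation}
By (\ref{eq:samplenoise}) and the independence of the two samples, $\tilde H-H$ is an $(H/c,1/c)$-noise. Since $\norm{H}_2=\sigma_1$, condition (\ref{eq:rate}) gives
\[
\omega=\max\bigl\{\sqrt{r\sigma_1/c},\ r/c\bigr\}\le\frac{\varepsilon\sigma_1}{82\ln(3N)}.
\]
We have $\det(\lambda I-\tilde H)=\lambda^{n-d}\det(\lambda^2I-\tilde A_2^T\tilde A_1)$. The $d$ largest real parts of the eigenvalues of $\tilde H$ are therefore $\hat\sigma_1,\dots,\hat\sigma_d$. The $d$ largest eigenvalues of $H$ are $\sigma_1,\dots,\sigma_d$, so Theorem~\ref{thm:weyl} proves the error bound. The statement about (\ref{eq:size}) follows from (\ref{eq:mass}).
\end{proof}

\begin{remark}
If $A$ is symmetric, we can apply Theorem~\ref{thm:weyl} to $A$ itself, sampling positions $(i,j)$ and $(j,i)$ independently. Thus $\tilde O(n/\varepsilon^2)$ uniformly random edges of an undirected graph, each given a random direction, together with the number of edges, determine all adjacency eigenvalues to within $\varepsilon\sigma_1$.
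\end{remark}

\subsection{One-Pass Implementation and Cost}

The samples do not depend on row or column sums, so standard tools can form them in a dynamic stream.

\begin{lemma}
\label{lem:stream}
Let $s\ge1$ be at most polynomial in $N$, and let $C$ be a constant. One pass over a dynamic stream, with $\tilde O(s)$ bits, yields a Poisson sample at rate $s/m$ up to total variation distance $N^{-C}$. If $A$ is a $0/1$ matrix, one can instead obtain, with $\tilde O(1)$ time per update, a Bernoulli sample at rate at least $\min\{1,s/m\}$ whose entries are $\lceil C\log_2N\rceil$-wise independent.
\end{lemma}

\begin{proof}
A counter gives $m$ exactly. For any constant $C'$, the perfect $L_1$ sampler of Jayaram and Woodruff \cite{JW} uses $\tilde O(1)$ bits, fails with probability at most $N^{-C'}$, and returns each position with probability $A_{ij}/m\pm N^{-C'}$. Run a $\mathrm{Poisson}(s)$ number of independent copies. This number is $O(s+\log N)$ except with probability $N^{-C'}$, in which case we give up. Taking $C'$ large proves the first claim.

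For the second claim, let $t=\lceil C'\log_2N\rceil$. For each $j=0,\dots,\lceil\log_2(nd)\rceil$, select positions with probability $2^{-j}$ by a $t$-wise independent hash function. Feed the selected updates to a sparse recovery sketch with capacity $a=\lceil4s\rceil+t$. Such a sketch uses $\tilde O(a)$ bits and $\tilde O(1)$ time per update, and it recovers a vector with at most $a$ nonzero entries with probability $1-N^{-C'}$ \cite{CF}. After the pass, use the least rate $c=2^{-j}\ge\min\{1,s/m\}$. This choice depends only on $m$, and $cm\le2s$. The number $X$ of selected ones satisfies
\[
\mathbb P[X\ge a]\le\EE\binom Xt\Big/\binom at\le\Bigl(\frac{cm}{a-t}\Bigr)^t\le2^{-t}. \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:stream}
There is a one-pass algorithm for dynamic streams that uses $\tilde O(\sqrt{nd}/\varepsilon^2)$ bits and, with probability at least $1-1/N$, estimates all singular values of a nonnegative $n\times d$ matrix to within $\varepsilon\sigma_1$. Decoding takes polynomial time. For $0/1$ matrices, each update takes $\tilde O(1)$ time.
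\end{theorem}

\begin{proof}
Take $s$ from (\ref{eq:size}) with $\delta=1/(2N)$. If $s>nd$, store $A$. Otherwise run two independent copies of Lemma~\ref{lem:stream}, and apply Theorem~\ref{thm:sample} and Remark~\ref{rem:limited}. If the rate of the Bernoulli samples is $1$, they equal $A$ and there is no error. The matrix $c^2\tilde A_2^T\tilde A_1$ has integer entries, so its eigenvalues can be computed to the required precision in polynomial time. A constant change in $\varepsilon$ absorbs the rounding.
\end{proof}

Table~\ref{tab:cost} compares the sizes at which the known guarantees reach error $\varepsilon\sigma_1$ on a network. The last column allows each method to store the graph whenever that is cheaper. It uses $m\le n\sigma_1$ and $\Delta\le n$, where $\Delta$ is the maximum degree.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Input & Sketch size & Worst case\\
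\hline
FD \cite{Liberty,GLPW} & whole rows & $nm/\sigma_1^2$ & $n^{3/2}$\\
Uniform sampling with Weyl's inequality & dynamic stream & $m\Delta/\sigma_1^2$ & $n^{3/2}$\\
Bilinear sketch \cite{SW} & dynamic stream & $m^2/\sigma_1^4$ & $n^{4/3}$\\
AsymSamp (Algorithm~\ref{alg:asym}) & dynamic stream & $m/\sigma_1$ & $n$\\
\hline
\end{tabular}
\caption{Sketch sizes for a graph with $n$ nodes and $m$ edges, for fixed $\varepsilon$ and without logarithmic factors.}
\label{tab:cost}
\end{table}

\section{Lower Bounds}
\label{sec:lower}

\subsection*{Estimating the Spectrum}

The number of draws in Theorem~\ref{thm:sample} is optimal in $n$, $d$ and $\varepsilon$, up to logarithmic factors. The proof is a second moment calculation of the kind used for planted partitions \cite{MNS}.

\begin{theorem}
\label{thm:lbsample}
Let $n$ and $d$ be even and let $0<\varepsilon\le1/3$. Suppose that an estimator is given $m$ and $s$ independent draws, and that for every nonnegative $A$ it finds $\sigma_2$ to within $\varepsilon\sigma_1$ with probability at least $2/3$. Then $s>\sqrt{nd}/(36\varepsilon^2)$.
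\end{theorem}

\begin{proof}
Let $x=(z,-z)\in\RR^n$ and $y=(w,-w)\in\RR^d$, where $z$ and $w$ are independent uniform sign vectors. Put $t=3\varepsilon$. The nonnegative matrices $\mathbf 1\mathbf 1^T$ and $\mathbf 1\mathbf 1^T+txy^T$ both have $m=nd$ and $\sigma_1=\sqrt{nd}$. Their second singular values are $0$ and $3\varepsilon\sigma_1$. The two laws of the $s$ draws, the second averaged over $x$ and $y$, must therefore be at total variation distance at least $1/3$.

Suppose that $s\le\sqrt{nd}/(4t^2)$. Let $(x',y')$ be an independent copy of $(x,y)$, and put $a=st^2/(nd)$. The inner products $x^Tx'$ and $y^Ty'$ are independent and subgaussian, with variance proxies $2n$ and $2d$. The $\chi^2$ divergence of the second law from the first satisfies
\[
1+\chi^2=\EE\Bigl(1+\frac{t^2(x^Tx')(y^Ty')}{nd}\Bigr)^s
\le\EE e^{a(x^Tx')(y^Ty')}\le\EE e^{da^2(x^Tx')^2}\le(1-4nda^2)^{-1/2}\le\frac2{\sqrt3}.
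\]
The total variation distance is then at most $\frac12\sqrt{\chi^2}<1/5$, a contradiction.
\end{proof}

\begin{remark}
\label{rem:index}
For $d=n$ and $1/n\le\varepsilon\le1/20$, every one-pass algorithm with the guarantee of Theorem~\ref{thm:stream} needs $\Omega(n/\varepsilon)$ bits. Let $D=\lfloor1/(20\varepsilon)\rfloor$. Insert a block diagonal $0/1$ matrix $X$ with blocks of order $D$, and then add $4D$ at a position $(i,j)$ in a block. If $X_{ij}=1$, then $\sigma_1\ge4D+1$. If $X_{ij}=0$, splitting off row $i$ and column $j$ shows that
\[
\sigma_1\le\left\lVert\begin{bmatrix}4D&\sqrt D\\ \sqrt D&D\end{bmatrix}\right\rVert_2\le4D+\frac13 .
\]
Since $\varepsilon(4D+1)\le1/4$, the estimate reveals $X_{ij}$. A message from which any requested one of $\Theta(nD)$ bits can be recovered with probability $2/3$ has length $\Omega(nD)$ \cite{KNR}.
\end{remark}

\subsection*{Approximating the Matrix}

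We now show that the singular values are polynomially cheaper to obtain than even a rank-one approximation. The hard instance follows the communication problems with randomly revealed entries of Dark and Konrad \cite{DK} and Konrad \cite{Konrad}. We need a version that allows a constant fraction of errors, so we give the full argument.

\begin{theorem}
\label{thm:lbmatrix}
Consider dynamic streams whose final matrix $A\in\{0,1\}^{n\times n}$ satisfies $\sigma_2\le\sigma_1/10$. Let $u_1$ be the nonnegative top left singular vector of $A$. Suppose that a one-pass algorithm achieves one of the following with probability at least $2/3$ on every such stream:
\begin{enumerate}
\item[(a)] it returns a matrix $\hat A$ with $\norm{A-\hat A}_2\le\sigma_1/8$;
\item[(b)] it returns a vector $\hat u$ with $\norm{\hat u-u_1}_2\le1/10$.
\end{enumerate}
Then, for all large $n$, it uses at least $n^{3/2}/80$ bits.
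\end{theorem}

\begin{proof}
Let $p=1/(20\sqrt n)$. Choose independently a uniform matrix $X\in\{0,1\}^{n\times n}$, a uniform column index $J$, and a set $R$ that contains each position independently with probability $1-p$. The stream first inserts $X$. Let $M$ be the memory state at this point. The stream then deletes the ones of $X$ that lie in $R$ and outside column $J$.

Let $W_j$ consist of the part of $R$ outside column $j$, together with the values of $X$ on that part. The deletions are determined by $(J,W_J)$. The final matrix is $A=xe_J^T+Y$, where $x=Xe_J$ and $Ye_J=0$. Outside column $J$, the entries of $Y$ are independent and equal $1$ with probability $p/2$.

By Chernoff bounds, with probability $1-o(1)$ we have $n/3\le\norm{x}_2^2\le2n/3$, and all row and column sums of $Y$ are at most $\sqrt n/20$. Then $\norm{Y}_2\le\sqrt n/20$. Since $AA^T=xx^T+YY^T$, it follows that $n/3\le\sigma_1^2\le n$ and $\sigma_2\le\norm{Y}_2\le\sigma_1/10$.

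In case (a), $\norm{\hat Ae_J-x}_2^2\le n/64$, so rounding recovers $x$ with at most $n/16$ errors. In case (b), the identity $\sigma_1^2u_1=x(x^Tu_1)+YY^Tu_1$ shows that the part of $u_1$ orthogonal to $x$ has norm at most $3/400$. As $x^Tu_1\ge0$, the vector $\hat u$ is within distance $1/8$ of $x/\norm{x}_2$. Thresholding $\hat u$ at $1/(2\sqrt n)$ again makes at most $n/16$ errors, since each error adds at least $1/(4n)$ to the squared distance.

Fix the random bits of the algorithm so that this recovery succeeds with probability at least $1/2$. A Hamming ball of radius $n/16$ has at most $2^{0.34n}$ points. The entropy of $x$ given $(M,J,W_J)$ is therefore at most $1+n/2+0.17n\le3n/4$. In terms of mutual information,
\begin{equation}
\label{eq:info}
\frac1n\sum_{j=1}^n\mathrm I(Xe_j;M\mid W_j)\ge\frac n4 .
\end{equation}

Order the positions column by column, and let $X_{<f}$ denote the entries before position $f$. If the memory has $\ell$ bits, the chain rule gives
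\[
\ell\ge\mathrm I(X;M\mid R,X_R)=\sum_f\mathrm I(X_f;M\mid R,X_R,X_{<f})
=p\sum_f\mathrm I\bigl(X_f;M\mid R\setminus\{f\},X_{R\setminus\{f\}},X_{<f}\bigr).
\]
The last equality holds because a term vanishes when $f\in R$, and the event $f\notin R$ is independent of $X$ and $R\setminus\{f\}$.

In the last sum, $X_f$ is independent of the conditioning variables, so dropping some of them cannot increase the term. For $f$ in column $j$, keep only $W_j$ and the earlier entries of that column. The resulting terms for column $j$ add up to $\mathrm I(Xe_j;M\mid W_j)$. By (\ref{eq:info}), $\ell\ge pn^2/4=n^{3/2}/80$.
\end{proof}

\section{Applications in Network Analysis}
\label{sec:network}

Let $A\in\RR^{n\times n}$ be the adjacency matrix of a directed network, possibly weighted, and let $H$ be its dilation. The HITS method \cite{Kleinberg} takes the top left and right singular vectors $u_1,v_1$ of $A$ as hub and authority scores. The exponential method \cite{BEK,BK} uses
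\[
f_i=(e^{\beta H})_{ii}\qquad(1\le i\le N),
\]
where $\beta>0$ is a parameter. The first $n$ of these numbers are hub scores and the others are authority scores. Teng and Chu \cite{TengChu} approximate them for $\beta=1$ from a low rank sketch and assess the rankings experimentally.

By Theorem~\ref{thm:lbmatrix}, no sketch of nearly linear size recovers the HITS hub vector in Euclidean norm when edges can be deleted. To find the most important nodes, however, it is enough to know each score up to a small fraction of the largest score, $f_{\max}=\max_if_i$. Algorithm~\ref{alg:scores} achieves this by using a fresh sample in each factor of a matrix product. This device is familiar from the streaming power method \cite{HP} and from randomized product formulas \cite{Campbell}. We need an entrywise bound on its variance.

\begin{algorithm}[h]
\caption{Hub and authority scores}
\label{alg:scores}
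\begin{algorithmic}[1]
\REQUIRE Nonnegative $A$, rate $c$, parameters $\theta\ge1$, $\beta>0$ and $\varepsilon,\delta\in(0,1)$.
\ENSURE $\hat f_1,\dots,\hat f_N$.
\STATE Set $L=\lceil2\theta^2/\varepsilon\rceil$ and form independent copies $\tilde H_1,\dots,\tilde H_L$ of (\ref{eq:Htilde}) at rate $c$;
\STATE Set $\tau=\beta/L$ and compute the diagonal of $P=(I+\tau\tilde H_1)\cdots(I+\tau\tilde H_L)$;
\STATE Perform Steps 1 and 2 independently $\lceil8\ln(N/\delta)\rceil$ times, and let $\hat f_i$ be a median of the values $P_{ii}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:scores}
Suppose that $\beta\sigma_1\le\theta$ and $c\sigma_1\ge16/\varepsilon$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:scores} satisfies
\[
|\hat f_i-f_i|\le\varepsilon\sqrt{f_if_{\max}}\qquad(1\le i\le N).
\]
This accuracy can be achieved with probability at least $1-1/N$ in one pass over a dynamic stream, using $\tilde O(\theta^2n/\varepsilon^2)$ bits.
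\end{theorem}

\begin{proof}
Let $B=I+\tau H$, so that $\EE P=B^L$. We have $\tau\sigma_1\le1/2$, so $B$ is positive definite, and its entries are nonnegative. For $|y|\le1/2$ we have $e^{y-y^2}\le1+y\le e^y$. Also $L\tau^2\sigma_1^2\le\varepsilon/2$. Applying these inequalities to the eigenvalues of $\tau H$ gives
\begin{equation}
\label{eq:bias}
(1-\varepsilon/2)f_i\le(B^L)_{ii}\le f_i .
\end{equation}

Let $\mu=\max_j(B^L)_{jj}$, so that $1\le\mu\le f_{\max}$. For an integer $0\le g\le L$, Jensen's inequality in the eigenbasis of $B$ gives $(B^g)_{jj}\le\mu^{g/L}$. No entry of a positive definite matrix exceeds its largest diagonal entry. Hence
\begin{equation}
\label{eq:square}
\bigl((B^g)_{jk}\bigr)^2\le\mu^{g/L}(B^g)_{jk}\qquad\text{for all }j,k.
\end{equation}

Let $V$ be the matrix of the variances of the entries of $\tilde H$. Then $V\le H/c$ entrywise. Distinct entries of $\tilde H$ are uncorrelated, so
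\[
\EE\bigl[(I+\tau\tilde H)\otimes(I+\tau\tilde H)\bigr]=B\otimes B+\tau^2\mathcal V,
\qquad \mathcal V=\sum_{j,k}V_{jk}(e_j\otimes e_j)(e_k\otimes e_k)^T .
\]
It follows that $\EE[(P_{ii})^2]=(e_i\otimes e_i)^T(B\otimes B+\tau^2\mathcal V)^L(e_i\otimes e_i)$. Expand the power. The term without $\mathcal V$ is $(\EE P_{ii})^2$. A term with $q\ge1$ factors $\mathcal V$ has the form
\[
\tau^{2q}\bigl[(B^{g_0}\circ B^{g_0})\,V\,(B^{g_1}\circ B^{g_1})\cdots V\,(B^{g_q}\circ B^{g_q})\bigr]_{ii},
\]
where $\circ$ is the entrywise product and $g_0+\dots+g_q=L-q$. All matrices here are nonnegative. By (\ref{eq:square}), the term is at most $\mu(\tau^2/c)^q[B^{g_0}HB^{g_1}\cdots HB^{g_q}]_{ii}$. Summing over the terms,
\[
\operatorname{Var}P_{ii}\le\mu\bigl[(B+\tau^2H/c)^L-B^L\bigr]_{ii}.
\]

Put $\gamma=L\tau^2\sigma_1/c$. The hypotheses give $\gamma\le\varepsilon/(2c\sigma_1)\le\varepsilon^2/32$. Every eigenvalue $x$ of $H$ satisfies $0\le1+\tau x+\tau^2x/c\le(1+\tau x)(1+\gamma/L)$. Therefore
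\[
\operatorname{Var}P_{ii}\le\mu(e^\gamma-1)(B^L)_{ii}\le\frac{\varepsilon^2}{16}f_if_{\max}.
\]
By Chebyshev's inequality and (\ref{eq:bias}), each $P_{ii}$ has the required accuracy with probability at least $3/4$. By Hoeffding's inequality, each median fails with probability at most $\delta/N$.

For the streaming statement, take $\delta=1/(2N)$. If $\theta^2/\varepsilon^2>n$, store $A$. Otherwise form the $O(L\log N)$ samples by Lemma~\ref{lem:stream} with $s=16n/\varepsilon$, which suffices by (\ref{eq:mass}).
\end{proof}

\begin{remark}
The samples do not depend on $\beta$. We may therefore choose $\beta$ after the pass, using an estimate of $\sigma_1$ from an independent copy of Algorithm~\ref{alg:asym}. This also covers HITS. Suppose that $\sigma_2\le(1-g)\sigma_1$ with $0<g\le1$, and let $w=(u_1,v_1)/\sqrt2$. If $\beta\sigma_1\ge g^{-1}\ln(N/\varepsilon)$, then
\[
0\le e^{-\beta\sigma_1}f_i-w_i^2\le\varepsilon/N\le\varepsilon\max_jw_j^2 .
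\]
For small $\varepsilon$, the ratio $\hat f_i/\max_j\hat f_j$ is thus within $O(\varepsilon)$ of $w_i^2/\max_jw_j^2$ for every $i$. The memory used is $\tilde O(n/(g\varepsilon)^2)$ bits. The maximum here is taken over hubs and authorities together.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

Up to logarithmic factors, independent asymmetric noise moves the eigenvalues of a symmetric matrix by no more than the square root of the norm of its variance profile, plus the size of a single noise entry. As a result, a sample of nearly linear size determines the whole spectrum of a nonnegative matrix at the scale of its spectral norm. Such a sample can be maintained under insertions and deletions, although no sketch of that size can recover the matrix to the same accuracy.

Three questions remain open.
\begin{itemize}
\item The dependence on $\varepsilon$ is settled for sampling but not for general streaming algorithms. For $d=n$, Remark~\ref{rem:index} and Theorem~\ref{thm:stream} leave a gap between $\Omega(n/\varepsilon)$ and $\tilde O(n/\varepsilon^2)$ bits.
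\item We do not know whether the factor $\ln(3N)$ in Theorem~\ref{thm:weyl} is needed for random noise. The constants have not been optimized, and we have not tested the algorithms numerically.
\item Theorem~\ref{thm:scores} gives nearly linear memory when $\beta\sigma_1$ is polylogarithmic. It does not do so for the choice $\beta=1$ of \cite{TengChu} when $\sigma_1$ is large. How many passes that case requires with nearly linear memory is not determined here.
\end{itemize}

\end{document}
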